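# On the Power of Multitask Learning without a Shared Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

The gains of multi-task learning are usually credited to a representation that the tasks have in common. We ask what gradient descent gains when there is none. In the two-layer convolutional network of Li et al. (2025), we give every task its own feature vector and allow arbitrary nonnegative inner products between features. We prove that one nonlinear fixed-point equation decides, up to polylogarithmic factors, which tasks reach nearly zero test error and which stay at chance. The resulting effective number of tasks is a nonlinear analogue of the top eigenvalue of the Gram matrix, and it can be polynomially larger than that eigenvalue. For example, with a cubic smoothed ReLU, $K$ mutually orthogonal tasks gain nothing from joint training. Adding one equally hard task, nearly orthogonal to each of them, divides the sample size that all of them need by about $K^{1/4}$.

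## 1 Introduction

A model trained on several tasks often generalizes better than a model trained on one (Caruana, 1997). Li et al. (2025) studied this effect for a two-layer convolutional neural network (CNN) trained by gradient descent. In their data model, the same weak feature vector occurs in every task. A single task supplies too few copies of it, so the network memorizes noise. The pooled data supply enough copies.

That explanation needs the tasks to contain an identical vector. Li et al. observe in their introduction that joint training can also help tasks whose features are very different, but their task-specific features are exactly orthogonal and do not help one another. This suggests the following question.

*If no two tasks have a feature in common, what property of the features determines which tasks benefit from joint training, and by how much?*

Two answers seem plausible. One is the top eigenvalue of the Gram matrix, which measures the strongest common direction. The other is the total overlap of a task with the remaining tasks. We show that both can be wrong by polynomial factors, and we find the correct quantity.

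### 1.1 Our Contribution

- We define an *effective signal-to-noise ratio* for each task through a fixed-point equation. Gradient descent always reaches zero training error, and this ratio separates nearly zero test error from chance-level test error (Theorem 4.1). Sample sizes, feature norms and nonnegative overlaps may all vary between tasks.
- For tasks of equal size and strength, joint training divides the sample size needed to learn all tasks by an explicit number $\kappa(\mathbf G)$, where $\mathbf G$ is the matrix of cosines between features (Theorem 4.2).
- We determine, up to constants, how far $\kappa(\mathbf G)$ can exceed the top eigenvalue (Theorem 4.3). The gain can be polynomial in the number of tasks even as $\mathbf G$ tends to the identity in operator norm.
- We show that transfer is transitive. A task can depend on an auxiliary task that is exactly orthogonal to it, through a chain of weak overlaps.

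**Notation.** Inequalities and powers of vectors are entrywise, $z_+=\max\{z,0\}$, and $0\cdot\infty=0$. We write $\|\cdot\|$ for the Euclidean or operator norm. Throughout, $q\ge3$ is a fixed integer and $p=q-1$.

## 2 Related Work

**Multi-task representation learning.** Statistical analyses assume that the tasks factor through a common representation (Baxter, 2000; Maurer et al., 2016). Collins et al. (2024) prove that gradient-based multi-task training of a ReLU network recovers such a representation. The closest work is Li et al. (2025), whose network, training algorithm and sparse noise we use. Huang et al. (2024) allow correlated signals in federated training of ReLU CNNs, and express the gain through sums of pairwise overlaps. In the present model, no criterion based only on a task's own overlaps can be correct (Section 6).

**Feature learning dynamics.** The comparison of scalar power recursions, known as the tensor-power method, comes from Allen-Zhu & Li (2020). The sparse noise model comes from Zou et al. (2021). Cao et al. (2022) found the single-task threshold $n\cdot\mathrm{SNR}^q\approx1$, and Shen et al. (2022) treated several orthogonal features. Şimşek et al. (2025) bound the escape time of a related spherical flow with nonnegatively correlated directions, treating the extreme Gram eigenvalues as constants. We track the dependence on the entire Gram matrix.

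**Superlinear equations.** Minimal solutions of $u=f+Gu^p$ are classical in potential theory (Baras & Pierre, 1985; Kalton & Verbitsky, 1999). Our Lemma 5.1(b) is a discrete use of the test-function method of Mitidieri & Pohozaev (2001).

## 3 Preliminaries

**Problem Setup.** There are $K$ binary classification tasks. Task $k$ has $n_k$ independent training examples, indexed by $\mathcal I_k$, and $N=\sum_kn_k$. An example from its distribution $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and $H\ge2$ patches, $\mathbf x=(y\mathbf v_k,\boldsymbol\zeta_2,\dots,\boldsymbol\zeta_H)$.

**Definition 3.1** (Noise patches). The noise patches are independent of each other and of $y$. Each has independent $\mathcal N(0,\sigma_p^2)$ entries on a uniformly random $s$-subset of $[d]\setminus[K]$, and is zero elsewhere. Put $\nu=\sigma_p\sqrt s$.

**Definition 3.2** (Features). The vectors $\mathbf v_1,\dots,\mathbf v_K$ are supported on the first $K$ coordinates and satisfy $0<\|\mathbf v_k\|\le\nu$ and $\langle\mathbf v_k,\mathbf v_l\rangle\ge0$. The *task graph* joins $k$ and $l$ when this inner product is positive.

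Li et al. also add a multiple of the shared vector to each noise patch. We have no shared vector and omit this feature noise. Without it, grouping their examples by feature gives the case of Definition 3.2 in which all features are orthogonal.

For $\rho\in(0,1]$, the smoothed ReLU is defined by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,z_+/\rho\}^{p}$. It satisfies $z-1\le\sigma(z)\le z_+$. The network and the objective are

$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\sum_{h=1}^H\sigma(\langle\mathbf w_{j,r},\mathbf x_h\rangle),\qquad j\in\{\pm1\},$$

$$L(\mathbf W)=\frac1N\sum_{i=1}^N\log\Big(1+e^{F_{-y_i}(\mathbf W,\mathbf x_i)-F_{y_i}(\mathbf W,\mathbf x_i)}\Big)+\frac\lambda2\|\mathbf W\|_F^2 .$$

We run $\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\nabla L(\mathbf W^{(t)})$ from independent $\mathcal N(0,\sigma_0^2)$ entries. The test error of task $k$ at time $t$ is

$$\mathrm{err}_k^{(t)}=\mathbb P_{\mathcal D_k}\big[F_y(\mathbf W^{(t)},\mathbf x)\le F_{-y}(\mathbf W^{(t)},\mathbf x)\big].$$

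**Definition 3.3** (Effective signal-to-noise ratio). Let $S_k=\|\mathbf v_k\|/\nu$, $\Gamma_{kl}=\langle\mathbf v_k,\mathbf v_l\rangle/\nu^2$ and $B_{kl}=n_l\Gamma_{kl}$. For $\theta>0$, let $\boldsymbol\chi(\theta)\in(0,\infty]^K$ be the least nonnegative solution of

$$\boldsymbol\chi=\mathbf S+\theta\,\mathbf B\boldsymbol\chi^{\,q-1}.\tag{1}$$

This solution is the increasing limit obtained by iterating the right side from $\mathbf S$. Hence it is nondecreasing in $\theta$, and it lies below every *supersolution*, meaning every $\mathbf u\ge0$ with $\mathbf u\ge\mathbf S+\theta\mathbf B\mathbf u^p$. Equation (1) splits over the components of the task graph. On each component, the solution is either finite everywhere or infinite everywhere.

**Other requirements.** Fix $\varepsilon,\delta\in(0,0.1)$. Let $\gamma$ be the smallest positive entry of $\boldsymbol\Gamma$, and put

$$R=4\sqrt{\log\frac{mHN}{\varepsilon\delta}},\qquad M=\frac{\rho}{\sigma_0\nu},\qquad \iota=CR^{q-2}\Big(\frac{mH}{\varepsilon}\Big)^{1/q}.$$

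Here $C$ is a sufficiently large constant depending only on $q$. We assume throughout:

- **(C1)** $m,s,n_1,\dots,n_K\ge CR^2$ and $d\ge K+C(NHs)^2/(\delta\varepsilon^2)$.
- **(C2)** The initialization is small: $M\ge CRHN^3m^{2q}\gamma^{-3}$.
- **(C3)** $\eta\le\rho/(Cm\nu^2)$.
- **(C4)** $\nu^2e^{-\rho M}\le\lambda\le\nu^2/(CNM^{q-2})$.

In the regime of interest, $\delta=1/N$ and $m,H,1/\rho,1/\varepsilon$ are polylogarithmic in $N$. Then $\iota=\mathrm{polylog}(N)$, and (C2) and (C4) can be met with $M$ and $\nu^2/\lambda$ polynomial in $N/\gamma$.

## 4 Main Results

### 4.1 Which Tasks Generalize

**Theorem 4.1.** *There is $T=O\big(N\rho M^{q-2}/(\eta\nu^2)\big)$ such that, with probability at least $1-\delta$, the following hold for all $t\ge T$ and all $k\in[K]$.*

- *Every training example is classified correctly.*
- *If $\chi_k(1/\iota)\ge\iota$, then task $k$ is **learned**: $\mathrm{err}_k^{(t)}\le\varepsilon$.*
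- *If $\chi_k(\iota)\le1/\iota$, then task $k$ is **at chance**: $|\mathrm{err}_k^{(t)}-1/2|\le\varepsilon$. This also holds for $t<T$.*

The two conditions nearly meet. For $c\ge1$, equation (1) gives $\boldsymbol\chi(c\theta)-\mathbf S\ge c(\boldsymbol\chi(\theta)-\mathbf S)$. So if $S_k\le1/(2\iota)$ and $\chi_k(\iota)>1/\iota$, then $\chi_k(2\iota^3)\ge\iota$. Scaling $\theta$ is the same as scaling every $n_l$ in (1). The undecided window is therefore a polylogarithmic factor in sample size.

### 4.2 The Effective Number of Tasks

Let $G_{kl}$ be the cosine between $\mathbf v_k$ and $\mathbf v_l$, and define

$$\kappa(\mathbf G)=\min_{\mathbf u\ge\mathbf 1}\ \max_{k}\ \frac{(\mathbf G\mathbf u^{q-1})_k}{u_k}.\tag{2}$$

At $q=2$, this would be the Collatz–Wielandt formula for the top eigenvalue.

**Theorem 4.2.** *Suppose that $n_k=n$ and $S_k=S\le1/(2\iota)$ for all $k$, and that the task graph is connected. On the event of Theorem 4.1, for all $t\ge T$:*

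- *If $\kappa(\mathbf G)\,nS^q>\iota$, then every task is learned.*
- *If $\kappa(\mathbf G)\,nS^q\le(2\iota)^{1-q}$, then some task is at chance. If also $nS^2\ge1$, then every task is at chance.*

A single task has $\kappa=1$, and $K$ tasks with an identical feature have $\kappa=K$. The next theorem describes the range in between.

**Theorem 4.3.** *Let $\alpha=\frac{q-2}{2q-2}$, let $\Lambda$ be the top eigenvalue of $\mathbf G$, and let $\xi\in(0,1]$.*

*(a) $\Lambda\le\kappa(\mathbf G)\le\min\big\{\max_k\sum_lG_{kl},\ 2^{q-1}\Lambda^{1-\alpha}K^\alpha\big\}$.*

*(b) If $\|\mathbf G-\mathbf I\|\le\xi$, then $\kappa(\mathbf G)\le2^q\big(1+(\xi^2K)^\alpha\big)$.*

*(c) Consider a star: $J$ mutually orthogonal leaf features, and one hub feature with cosine $\xi/\sqrt J$ to each leaf. Then $\|\mathbf G-\mathbf I\|=\xi$ and $\kappa(\mathbf G)\ge(\xi^2J)^\alpha$. If $\xi=1$ and all tasks are repeated equally often, then $\kappa(\mathbf G)\ge\frac12\Lambda^{1-\alpha}K^\alpha$.*

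### 4.3 Discussion

Part (c) shows that (b) and the spectral upper bound in (a) are optimal up to constants. In particular, the critical distance from orthonormality is $K^{-1/2}$. Within this distance $\kappa$ is bounded, and at any polynomially larger distance $\kappa$ can be polynomially large. A large multi-task gain therefore does not imply that the features lie near a low-dimensional subspace.

The negative half of Theorem 4.1 cannot be avoided by reweighting. Its proof is unchanged if, at each step, each example's loss is multiplied by an adaptively chosen number in $[0,1]$. This covers task weighting, task schedules and curricula.

## 5 Proof Sketch of Main Results

### 5.1 Important Lemma: A Coupled Tensor-Power Method

The usual tensor-power lemma compares two scalar sequences. We need to compare $K$ coupled sequences with the static equation (1), with constants independent of $K$ and $\mathbf B$.

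**Lemma 5.1.** *Let $\mathbf u^{0},\mathbf u^{1},\dots\in[0,\infty)^K$.*

*(a) Suppose that $u_k^t\le S_k+\sum_lB_{kl}\sum_{\tau<t}c_l^\tau(u_l^\tau)^p$ for all $k,t$, where $c_l^\tau\ge0$ and $\sum_\tau c_l^\tau\le\theta$ for every $l$. Then $\mathbf u^t\le\boldsymbol\chi(\theta)$ for all $t$.*

*(b) Let $c>0$ and $T'\ge1$. Suppose that $\mathbf u^t$ is nondecreasing, that $\mathbf u^t\ge\mathbf S+c\mathbf B\sum_{\tau<t}(\mathbf u^\tau)^p$ for $1\le t\le T'$, and that $\mathbf u^{T'}\le T'^2\mathbf S/2$. Then $6\mathbf u^{T'}\ge\boldsymbol\chi(6^{-p}cT')$.*

**Notation for the dynamics.** To remove weight decay, let $b_t=(1-\eta\lambda)^t$ and

$$V^t_{j,r,k}=\frac{\langle\mathbf w^{(t)}_{j,r},j\mathbf v_k\rangle}{\sigma_0\nu b_t},\qquad Z^t_{j,r,i,h}=\frac{\langle\mathbf w^{(t)}_{j,r},\boldsymbol\zeta_{i,h}\rangle}{\sigma_0\nu b_t}.$$

Let $\ell_i^t=1/(1+e^{F_{y_i}-F_{-y_i}})$, evaluated at $(\mathbf W^{(t)},\mathbf x_i)$. Finally, put

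$$a=\frac{\eta\nu^2}{(1-\eta\lambda)N\rho M^{q-2}},\qquad a_t=ab_t^{q-2},\qquad C_0=2^q+40,\qquad T=\lceil9C_0/a\rceil.$$

The next three lemmas hold on the high-probability event of Lemma A.1.

### 5.2 Pattern Learning Stage

Until noise is memorized, the positive parts of $V$, averaged over neurons, satisfy Lemma 5.1(b). This can stop early only if some feature becomes large enough to reduce its task's loss. While that feature grows, it lifts every neighboring feature far above the initialization scale. The neighbors then grow quickly on their own, and the process sweeps through the component before any noise is memorized.

**Lemma 5.2.** *For all $j$, $k$ and $t\ge T$, we have $\max_rV^t_{j,r,k}\ge\min\{M/m,\ \chi_k(1/\iota)/150\}$.*

### 5.3 Regularization Stage

Every gradient step on an example also advances the memorization of its noise. This bounds the total influence of the example over the whole infinite trajectory.

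**Lemma 5.3** (Gradient budget). *Every training example satisfies $\sum_{t\ge0}a_t\ell_i^t\le C_0$.*

**Lemma 5.4.** *For all $j,r,k$ and $t\ge0$, we have $|V^t_{j,r,k}|\le R\,\chi_k(\iota)$.*

On this normalized scale, the responses to fresh noise stay at their initial values. Lemmas 5.2 and 5.4 therefore tell us whether the feature or the noise controls a test prediction.

## 6 Examples

We report no experiments. The examples below are consequences of the theorems in the regime $\iota=\mathrm{polylog}(N)$, with all $S_k=S\le1/(2\iota)$.

**One task rescues many orthogonal tasks.** Let $q=3$, let $n$ be large, and take $S=n^{-0.4}$. Train on $n$ mutually orthogonal tasks with $n$ examples each. Since $nS^3=n^{-0.2}$, the vector $2S\mathbf 1$ is a supersolution at $\theta=\iota$, so all tasks are at chance.

Now add one task of the same size and strength, with cosine $1/(2\sqrt n)$ to each of them. Every eigenvalue of $\mathbf G$ lies in $[1/2,3/2]$, and the total overlap of each original task with the others tends to zero. Yet $\kappa\ge(n/4)^{1/4}$, so $\kappa nS^3=\Omega(n^{0.05})$ and all $n+1$ tasks are learned.

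**Transfer along a chain.** Let consecutive tasks have cosine $\mu\in(0,1/2]$, and let all other pairs be orthogonal. Suppose that $n_1S^q>\iota$ and that $n_kS^q\le2^{-q}/\iota$ for $k\ge2$. At $\theta=1/\iota$, equation (1) gives $\chi_1\ge S+\chi_1$. Hence $\chi_1=\infty$, and every task is learned.

If any task $l$ is deleted, then $2S\mathbf 1$ is a supersolution at $\theta=\iota$ on tasks $l+1,\dots,K$, so all of these are at chance. The last task thus depends on every other task, although it is orthogonal to all but one of them.

**Task-specific components help.** Let $\mathbf v_k=S\nu(\sqrt\mu\,\mathbf e_0+\sqrt{1-\mu}\,\mathbf e_k)$ with orthonormal $\mathbf e_k$, rotated into $K$ coordinates. The row sums of $\mathbf G$ are constant, so Theorem 4.3(a) gives $\kappa=1+(K-1)\mu$. If the components $\mathbf e_k$ are erased and only the shared component is kept, the factor multiplying $nS^q$ drops to $K\mu^{q/2}$.

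## 7 Conclusion and Future Work

For this network, equation (1) determines the benefit of joint training, and a common feature is only one way to make its solution large. Our results concern classification error and leave polylogarithmic gaps. They also need an initialization that is small relative to the weakest nonzero overlap. Negative overlaps and feature noise break the monotonicity used in our proofs, and we leave both open.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
- P. Baras and M. Pierre. Critère d'existence de solutions positives pour des équations semi-linéaires non monotones. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1985.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
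- R. Caruana. Multitask learning. *Machine Learning*, 1997.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.
- W. Huang, Y. Shi, Z. Cai and T. Suzuki. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.
- N. Kalton and I. Verbitsky. Nonlinear equations and weighted norm inequalities. *Trans. Amer. Math. Soc.*, 1999.
- Q. Li, Z. Chen, Y. Deng, Y. Kou, Y. Cao and Q. Gu. On the power of multitask representation learning with gradient descent. *AISTATS*, 2025.
- A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- E. Mitidieri and S. Pohozaev. A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.*, 2001.
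- R. Shen, S. Bubeck and S. Gunasekar. Data augmentation as feature manipulation. *ICML*, 2022.
- B. Şimşek, A. Bendjeddou and D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. *AISTATS*, 2025.
- D. Zou, Y. Cao, Y. Li and Q. Gu. Understanding the generalization of Adam in learning neural networks with proper regularization. arXiv:2108.11371, 2021.

## A Preparation for the Proofs

### A.1 Data Structure

Write $\omega_{i,h}=\|\boldsymbol\zeta_{i,h}\|^2/\nu^2$.

**Lemma A.1.** *With probability at least $1-\delta/2$, the following hold for all indices.*

- *(G1) The training noise patches have disjoint supports, and $\omega_{i,h}\in[1/2,2]$.*
- *(G2) Task $k$ has at least $n_k/4$ examples of each label.*
- *(G3) $|V^0_{j,r,k}|\le RS_k$ and $|Z^0_{j,r,i,h}|\le R$.*
- *(G4) $\max_rZ^0_{y_i,r,i,2}\ge1$.*
- *(G5) $\frac1m\sum_r(V^0_{j,r,k})_+\ge S_k/8$ and $\frac1m\sum_r|V^0_{j,r,k}|\le2S_k$.*

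*Proof.* Two supports meet with probability at most $s^2/(d-K)$. Chi-square concentration gives $\mathbb P(\omega_{i,h}\notin[1/2,2])\le2e^{-\Omega(s)}$. By Hoeffding's inequality, (G2) fails for task $k$ with probability at most $2e^{-n_k/8}$.

Given the data, $V^0_{j,r,k}/S_k\sim\mathcal N(0,1)$ and $Z^0_{j,r,i,h}\sim\mathcal N(0,\omega_{i,h})$, independently over $r$. Under (G1), each bound in (G3) fails with probability at most $2e^{-R^2/4}$, and each instance of (G4) fails with probability $e^{-\Omega(m)}$.

Since $\mathbb P(\mathcal N(0,1)\ge1)>0.15$, at least $m/8$ neurons have $V^0_{j,r,k}\ge S_k$, except with probability $e^{-\Omega(m)}$. The second bound in (G5) follows from Cauchy–Schwarz and chi-square concentration. A union bound using (C1) completes the proof. ∎

For a fresh tuple $\boldsymbol\zeta=(\boldsymbol\zeta_2,\dots,\boldsymbol\zeta_H)$, put

$$Y_{j,r,h}=\frac{\langle\mathbf w^{(0)}_{j,r},\boldsymbol\zeta_h\rangle}{\sigma_0\nu},\qquad X=\sum_{j,r,h}j\,(Y_{j,r,h})_+^q .$$

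Call $\boldsymbol\zeta$ *regular* if all $|Y_{j,r,h}|\le R$ and $|X|>\varepsilon/256$. Call it *good* if, in addition, its supports avoid all training noise supports.

**Lemma A.2.** *With probability at least $1-\delta/2$ over $\mathbf W^{(0)}$, for every training set, a fresh tuple is good with probability at least $1-\varepsilon$.*

*Proof.* First let both $\mathbf W^{(0)}$ and $\boldsymbol\zeta$ be random. Except with probability $\varepsilon/16$, the fresh patches satisfy the analogue of (G1). Given such patches, the $Y_{j,r,h}$ are independent centered Gaussians with variances in $[1/2,2]$. The event that some $|Y_{j,r,h}|>R$ has probability at most $\varepsilon/16$. So does the event that $Y_{1,r,2}<1$ for all $r$.

Condition on the first $r$ with $Y_{1,r,2}\ge1$, and on all the other $Y$'s. The conditional density of $Y_{1,r,2}$ is at most $8$. The same holds for its $q$-th power, because $z^q$ has derivative at least $1$ on $[1,\infty)$. Hence $|X|\le\varepsilon/256$ has conditional probability at most $\varepsilon/16$.

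Let $\pi(\mathbf W^{(0)})$ be the probability that $\boldsymbol\zeta$ is not regular. We have shown that $\mathbb E\pi\le\varepsilon/4$. Two tuples with disjoint supports use independent entries of $\mathbf W^{(0)}$, so $\operatorname{Var}\pi\le H^2s^2/(d-K)$. Chebyshev's inequality and (C1) give $\pi\le\varepsilon/2$ with probability at least $1-\delta/2$. Finally, a fresh tuple meets a training support with probability at most $NH^2s^2/(d-K)\le\varepsilon/2$. ∎

From now on, we work on the events of these two lemmas.

### A.2 Gradient Calculations

One step of gradient descent reads

$$\mathbf w_{j,r}^{(t+1)}=(1-\eta\lambda)\mathbf w^{(t)}_{j,r}+\frac\eta N\sum_{i}jy_i\ell_i^t\sum_h\sigma'(\langle\mathbf w^{(t)}_{j,r},\mathbf x_{i,h}\rangle)\mathbf x_{i,h}.\tag{3}$$

Put $\varphi_t(z)=\min\{z_+,M/b_t\}^p$, so that $\sigma'(\sigma_0\nu b_tz)=(b_t/M)^p\varphi_t(z)$. Taking inner products in (3) and using (G1) gives

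$$V^{t+1}_{j,r,k}=V^t_{j,r,k}+a_t\sum_l\Gamma_{kl}\sum_{i\in\mathcal I_l}\ell_i^t\,\varphi_t(jy_iV^t_{j,r,l}),\tag{4}$$

$$Z^{t+1}_{j,r,i,h}=Z^t_{j,r,i,h}+a_t\,jy_i\,\omega_{i,h}\,\ell_i^t\,\varphi_t(Z^t_{j,r,i,h}).\tag{5}$$

Every summand in (4) is nonnegative, so $V$ is nondecreasing in $t$. Conditions (C3) and (C4) give

$$a\le\frac{2}{CmNM^{q-2}},\qquad\eta\lambda\le\frac aC .\tag{6}$$

Consequently $b_t\ge1/2$ and $a/2\le a_t\le a$ for $t\le T$.

Call the $mH$ numbers $\langle\mathbf w^{(t)}_{j,r},\mathbf x_h\rangle/(\sigma_0\nu b_t)$ the *class-$j$ responses* of an example. For an example of task $k$, the feature responses are $jyV^t_{j,r,k}$. The output $F_j$ is the sum of the nondecreasing function $f_t(z)=\sigma(\rho b_tz/M)$ over the class-$j$ responses. Moreover,

$$f_t(z)\le z_+/M\ \text{ for all }z,\qquad f_t(z)=\frac\rho q\Big(\frac{b_tz_+}{M}\Big)^q\ \text{ for }z\le M.\tag{7}$$

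Put $R_*=2R(mH)^{1/q}$, which is at most $M/m$ by (C2). We will use two facts.

- **(F1)** If all class-$(-y)$ responses are at most $R$ and some class-$y$ response is at least $R_*$, then the example is classified correctly. Indeed, $f_t(R_*)>mHf_t(R)$ by (7).
- **(F2)** For a training example, the class-$y_i$ responses are nondecreasing and the class-$(-y_i)$ responses are nonincreasing, by (4) and (5). The latter are therefore at most $R$, and $F_{-y_i}\le mHR/M\le1$ at all times.

### A.3 Proof of Lemma 5.1

(a) If the claim holds before time $t$, then $\mathbf u^t\le\mathbf S+\theta\mathbf B\boldsymbol\chi(\theta)^p=\boldsymbol\chi(\theta)$. The claim follows by induction.

(b) Let $\psi_t=(1-t/T')^2$ and

$$\boldsymbol\phi=\Big(\frac1{T'}\sum_{t=0}^{T'-1}\psi_t(\mathbf u^t)^p\Big)^{1/p}.$$

By monotonicity, $\boldsymbol\phi\le\mathbf u^{T'}$. The weights $\psi_{t-1}-\psi_t$, for $1\le t\le T'$, are positive and sum to one. Averaging the hypothesis with these weights gives

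$$\sum_{t=1}^{T'}(\psi_{t-1}-\psi_t)\mathbf u^t\ge\mathbf S+cT'\mathbf B\boldsymbol\phi^p .$$

The last weight is $T'^{-2}$, and each other weight is at most $\frac3{T'}(1-t/T')$. By Jensen's inequality and $(1-t/T')^p\le\psi_t$, the left side is at most $3\boldsymbol\phi+\mathbf S/2$. Hence

$$6\boldsymbol\phi\ge\mathbf S+2cT'\mathbf B\boldsymbol\phi^p\ge\mathbf S+6^{-p}cT'\mathbf B(6\boldsymbol\phi)^p .$$

Thus $6\boldsymbol\phi$ is a supersolution, and it dominates $\boldsymbol\chi(6^{-p}cT')$. ∎

## B Proof of Theorem 4.1

**Training error.** Suppose that all class-$y_i$ responses of example $i$ are below $R_*$ at time $T$. By (F2), they are below $R_*$ at all earlier times. Then (7) and (C2) give $F_{y_i}\le mH(R_*/M)^q\le1$, so $\ell_i^t\ge1/4$ for $t<T$. It follows that $\sum_ta_t\ell_i^t\ge aT/8>C_0$, contradicting Lemma 5.3. Some class-$y_i$ response is therefore at least $R_*$ from time $T$ on, and (F1) and (F2) apply.

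**Learned tasks.** Consider a test example of task $k$ with good noise. By (3), its noise responses equal $Y_{j,r,h}$ at every time. Its class-$(-y)$ feature responses are $-V^t_{-y,r,k}\le-V^0_{-y,r,k}\le R$.

If $\chi_k(1/\iota)\ge\iota$, Lemma 5.2 gives $\max_rV^t_{y,r,k}\ge\min\{M/m,\iota/150\}\ge R_*$ for $t\ge T$. By (F1) and Lemma A.2, $\mathrm{err}_k^{(t)}\le\varepsilon$.

**Tasks at chance.** If $\chi_k(\iota)\le1/\iota$, Lemma 5.4 gives $|V^t_{j,r,k}|\le R/\iota$ for all $t$. For good noise, (7) gives

$$F_1-F_{-1}=\frac\rho q\Big(\frac{b_t}M\Big)^q(X+E),\qquad|E|\le m(R/\iota)^q\le\varepsilon/256<|X|.$$

The prediction is then $\operatorname{sign}(X)$. Both $X$ and goodness are independent of the test label, so the error conditional on good noise is exactly $1/2$. Lemma A.2 completes the proof. ∎

## C Proof of Lemmas Used in Appendix B

### C.1 Proof of Lemma 5.2

Let $T_1=\lfloor2^{-q-1}R^{2-q}/a\rfloor$. By (6) and (C2),

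$$T_1\ge NM/R,\qquad aT_1\ge2^{-q-2}R^{2-q},\qquad2T_1\le T.\tag{8}$$

By induction in (5), every $Z^t_{j,r,i,h}$ is at most $2R$ for $t\le2T_1$. Indeed, its total increase is at most $2T_1\cdot2a(2R)^p\le R$.

Fix $j$ and put $Q=M/m$. Call task $l$ *saturated* at time $t$ if $\max_rV^t_{j,r,l}\ge Q$. A saturated task stays saturated.

Suppose that $l$ is unsaturated at a time $t\le2T_1$. By (7), its examples with label $j$ satisfy $F_j\le mQ/M+2mHR/M\le2$, so they have $\ell_i^t\ge1/9$. Keeping only such examples in (4) and using (G2), we obtain

$$V^{t+1}_{j,r,k}-V^t_{j,r,k}\ge\frac a{72}\sum_{l\text{ unsaturated at }t}B_{kl}\,(V^t_{j,r,l})_+^p\qquad(t\le2T_1).\tag{9}$$

Fix a component $\mathcal C$ of the task graph. We distinguish two cases.

**Case 1: no task of $\mathcal C$ is saturated at time $T_1$.** Restrict all vectors and matrices to $\mathcal C$, and let $\bar V_k^t=\frac1m\sum_r(V^t_{j,r,k})_+$. Sum (9) over time and average over $r$. Jensen's inequality and (G5) give

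$$\bar{\mathbf V}^t\ge-2\mathbf S+\frac a{72}\mathbf B\sum_{\tau<t}(\bar{\mathbf V}^\tau)^p\qquad(t\le T_1).$$

Monotonicity and (G5) also give $24\bar{\mathbf V}^t\ge3\mathbf S$. Adding these inequalities shows that $\mathbf u^t=25\bar{\mathbf V}^t$ satisfies the growth hypothesis of Lemma 5.1(b), with $c=a/(72\cdot25^p)$ and $T'=T_1$.

For the remaining hypothesis, note that $S_k\ge\gamma$. By (8), (C1) and (C2), we have $u_k^{T_1}\le25M\le T_1^2S_k/2$. Also, (8) gives $6^{-p}cT_1\ge1/\iota$. The lemma now yields

$$150\max_rV^{T_1}_{j,r,k}\ge6u_k^{T_1}\ge\chi_k(1/\iota)\qquad(k\in\mathcal C).$$

**Case 2: some task of $\mathcal C$ is saturated at time $T_1$.** By (4) and (6), up to time $2T_1$ a single step increases any $V$ by at most

$$D=aN(2M)^p\le Q/4.$$

Suppose that task $l$ first saturates at a time $t_1\le2T_1$, through neuron $r$. Let $t_0$ be the first time at which $V^t_{j,r,l}\ge Q/4$. Since $V^0_{j,r,l}\le R<Q/4$, we have $V^{t_0}_{j,r,l}\le Q/2$. Hence $t_1-t_0\ge Q/(2D)$.

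Let $k$ be a neighbor of $l$, so that $B_{kl}\ge\gamma$. Summing (9) over $t_0\le t<t_1$ gives

$$V^{t_1}_{j,r,k}\ge-R+\frac Q{2D}\cdot\frac{a\gamma}{72}\Big(\frac Q4\Big)^p=-R+2P,\qquad\text{where }P=\frac{\gamma M}{288\cdot8^pNm^q}.$$

Condition (C2) gives $P\ge R$, so $V^{t_1}_{j,r,k}\ge P$. While $k$ remains unsaturated, the diagonal term of (9) then increases $V_{j,r,k}$ by at least $a\gamma P^p/72$ per step. Task $k$ is therefore saturated at time $t_1+\Delta$, where

$$\Delta=\big\lceil72Q/(a\gamma P^p)\big\rceil,$$

provided that $t_1+\Delta\le2T_1$.

It remains to check that $K\Delta\le T_1$. Since $K\le N$, there is a constant $C'$, depending only on $q$, such that

$$\frac{72KQ}{\gamma P^p}\le\frac{C'N^qm^{q(q-1)}}{\gamma^qM^{q-2}}\le C'(CR)^{2-q}\le\frac{aT_1}2 .$$

The middle inequality uses (C2), together with $3(q-2)\ge q$ and $2(q-2)\ge q-1$. The last uses (8). As (8) also gives $K\le T_1/2$, we obtain $K\Delta\le T_1$. By induction along paths of length less than $K$, every task of $\mathcal C$ is saturated at time $2T_1$.

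In both cases, the bound persists for $t\ge T\ge2T_1$ because $V$ is nondecreasing. ∎

### C.2 Proof of Lemma 5.3

Choose $r$ as in (G4), and write $Z^t=Z^t_{y_i,r,i,2}$. This sequence is nondecreasing and at least $1$. Let $z^t=\rho b_tZ^t/M$ be the unnormalized inner product.

**Steps with $z^t\le\rho$.** Here $Z^t\le M/b_t$, so (5) and (6) give

$$\tfrac12a_t\ell_i^t(Z^t)^p\le Z^{t+1}-Z^t\le2aM^{q-2}Z^t\le Z^t .$$

Hence $a_t\ell_i^t\le2^{q}\int_{Z^t}^{Z^{t+1}}u^{-p}\,du$. These steps contribute at most $2^q\int_1^\infty u^{-p}\,du\le2^q$ in total.

**A uniform bound on $z^t$.** Let

$$g_t=z^{t+1}-(1-\eta\lambda)z^t=\frac{\eta\nu^2}N\omega_{i,2}\,\ell_i^t\,\sigma'(z^t)\in[0,1].$$

By (F2) and $\sigma(z)\ge z-1$, we have $\ell_i^t\le e^{2-z^t}$. So if $z^t\ge3+\log(\nu^2/\lambda)$, then $g_t\le\eta\lambda$ and $z^{t+1}\le z^t$. Since $z^0\le1$, it follows that $z^t\le4+\log(\nu^2/\lambda)$ for all $t$. Condition (C4) gives $1\le\log(\nu^2/\lambda)\le\rho M$, so $z^t\le5\rho M$.

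**Steps with $z^t>\rho$.** Here $\sigma'(z^t)=1$. Using $b_t^{q-2}\le b_t$, we get $a_t\ell_i^t\le4b_tg_t/(\rho M)$. Now $b_tg_t=b_tz^{t+1}-b_{t+1}z^t$, so for every $T'\ge1$,

$$\sum_{t<T'}b_tg_t\le b_{T'-1}z^{T'}+\sum_{t=1}^{T'-1}(b_{t-1}-b_{t+1})z^t\le2\sup_tz^t\le10\rho M .$$

These steps contribute at most $40$, and the total is at most $C_0$. ∎

### C.3 Proof of Lemma 5.4

Fix $j$ and $r$, and put $u_k^t=|V^t_{j,r,k}|/R$. By (4), (G3) and $\varphi_t(z)\le|z|^p$, the hypothesis of Lemma 5.1(a) holds with

$$c_l^\tau=\frac{R^{q-2}}{n_l}\sum_{i\in\mathcal I_l}a_\tau\ell_i^\tau .$$

Lemma 5.3 gives $\sum_\tau c_l^\tau\le C_0R^{q-2}\le\iota$. Therefore $\mathbf u^t\le\boldsymbol\chi(\iota)$. ∎

## D The Effective Number of Tasks

### D.1 Proof of Theorem 4.2

Since $G_{kk}=1$, the $k$-th ratio in (2) is at least $u_k^{q-2}$. The minimum is therefore attained at some $\mathbf u^*$, and $(u_k^*)^{q-2}\le\kappa$ for every $k$. Scaling $\mathbf u$ down reduces every ratio, so $\min_ku_k^*=1$.

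Here $\mathbf B=nS^2\mathbf G$. Hence $\boldsymbol\chi(\theta)/S$ is the least solution of $\mathbf u=\mathbf 1+\tau\mathbf G\mathbf u^p$, where $\tau=\theta nS^q$.

Suppose that $\kappa nS^q>\iota$, and take $\theta=1/\iota$, so that $\tau\kappa>1$. A finite solution would give $\kappa\le1/\tau$ in (2), which is impossible. By connectedness, $\chi_k(1/\iota)=\infty$ for all $k$, and every task is learned.

Suppose instead that $\kappa nS^q\le(2\iota)^{-p}$, and take $\theta=\iota$, so that $\tau\kappa\le2^{-p}$. Then

$$\mathbf 1+\tau\mathbf G(2\mathbf u^*)^p\le\mathbf 1+\mathbf u^*\le2\mathbf u^*,$$

and hence $\boldsymbol\chi(\iota)\le2S\mathbf u^*$. A task with $u_k^*=1$ has $\chi_k(\iota)\le1/\iota$, so it is at chance. If $nS^2\ge1$, then for every $k$,

$$(Su_k^*)^{q-2}\le\kappa S^{q-2}\le\kappa nS^q\le(2\iota)^{2-q}.$$

In that case $\chi_k(\iota)\le1/\iota$ for every $k$. ∎

### D.2 Proof of Theorem 4.3

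(a) We have $\mathbf G\mathbf u^*\le\mathbf G(\mathbf u^*)^p\le\kappa\mathbf u^*$. Pairing this with a nonnegative top eigenvector gives $\Lambda\le\kappa$. Taking $\mathbf u=\mathbf 1$ in (2) gives the row-sum bound.

For the last bound, put $A=(K/\Lambda)^{1/(2p)}$ and $\tau=(2^p\Lambda A^{p-1})^{-1}$. Iterate the map $\mathbf z\mapsto\tau\mathbf G(\mathbf 1+\mathbf z)^p$ from $\mathbf z=0$. If $\|\mathbf z\|_\infty\le A$ and $\|\mathbf z\|\le\sqrt\Lambda A$, then

$$\|(\mathbf 1+\mathbf z)^p\|\le2^{p-1}\big(\sqrt K+A^{p-1}\|\mathbf z\|\big)\le2^p\sqrt\Lambda A^p .$$

We have $\|\mathbf G\|=\Lambda$. Each row of $\mathbf G$ has norm at most $\sqrt\Lambda$, because $\mathbf G^2\preceq\Lambda\mathbf G$. Both bounds on $\mathbf z$ are therefore preserved, and the iterates increase to a finite fixed point. The vector $\mathbf u=\mathbf 1+\mathbf z$ then shows that $\kappa\le1/\tau=2^p\Lambda^{1-\alpha}K^\alpha$.

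(b) The matrix $\mathbf E=\mathbf G-\mathbf I$ is entrywise nonnegative. Put $A=(\xi\sqrt K)^{1/p}$ and $\tau=(2^pA^{p-1})^{-1}$, and iterate $\mathbf z\mapsto\tau\mathbf E(\mathbf 1+\mathbf z)^p$ from $0$. If $\|\mathbf z\|\le A$, the next iterate has norm at most $\tau\xi2^{p-1}(\sqrt K+A^p)\le A$. In the limit we obtain $\mathbf u=\mathbf 1+\mathbf z$ with $1\le u_k\le1+A$ and $\tau\mathbf E\mathbf u^p\le\mathbf u$. Hence

$$\kappa\le(1+A)^{p-1}+2^pA^{p-1}\le2^q\big(1+(\xi^2K)^\alpha\big).$$

(c) The nonzero eigenvalues of $\mathbf G-\mathbf I$ are $\pm\xi$. In particular, $\mathbf G$ is positive semidefinite, so the star is realizable.

Repeat every task $c\ge1$ times. Given $\mathbf u\ge\mathbf 1$, let $u_0$ be its smallest entry among the copies of the hub. The ratio in (2) at that entry is at least

$$c\Big(u_0^{p-1}+\frac{\xi\sqrt J}{u_0}\Big)\ge c(\xi\sqrt J)^{(p-1)/p}=c(\xi^2J)^\alpha .$$

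The case $c=1$ gives the first lower bound. For $\xi=1$, we have $\Lambda=2c$ and $K=c(J+1)\le2cJ$. Therefore $\Lambda^{1-\alpha}K^\alpha\le2cJ^\alpha\le2\kappa$. ∎
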